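# Nonconvex Low-Rank Regularizers Can Raise the Rank in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, nonconvex penalties on the singular values give completions of much lower rank than the nuclear norm, and fast solvers depend on this. We ask how large the rank can be when the observed positions are fixed and the observed values are arbitrary. Let $h$ be the largest integer such that $h$ vertices of the observation graph each start $h$ disjoint paths of length two. Take any 2-connected pattern and any concave penalty with a continuous negative second derivative near zero, such as LSP, MCP or Schatten-$p$. For every sufficiently small regularization parameter, we construct an open set of data on which all global minimizers have rank $\lceil h/4\rceil$. For Schatten-$p$, any regularization parameter is allowed, and every local minimizer has rank $O(h/(1-p))$. This determines the worst-case Schatten-$p$ rank of each 2-connected pattern, up to a factor depending only on $p$. In particular, on some patterns $\Omega$ of treewidth two, these penalties can force rank at least $\sqrt{|\Omega|/24}$, while the nuclear norm always has a minimizer of rank at most three. The forced singular values have widely different sizes, which we show is unavoidable for Schatten-$p$ on these patterns.

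## 1 Introduction

Matrix completion estimates a matrix from some of its entries, and is a standard tool in recommendation and image restoration. The usual convex substitute for the rank is the nuclear norm [2]. Because it also shrinks the large singular values, concave penalties are often preferred. Examples are the capped-$\ell_1$ penalty, the log-sum penalty (LSP), the truncated nuclear norm (TNN), SCAD, the minimax concave penalty (MCP) and the Schatten-$p$ penalty.

Yao, Kwok, Wang and Liu [1] made the first five practical on large problems. One iteration of their algorithm costs $O((m+n)k^2+|\Omega|k)$, where $\Omega$ is the set of observed positions and $k$ is of the order of the current rank. Their experiments suggest that nonconvexity keeps $k$ small. On synthetic data, the nuclear norm returns ranks between 50 and 85, while the nonconvex regularizers return rank 5.

However, it is not clear how much of this is due to the regularizer and how much to the data. Statistical guarantees assume a low-rank ground truth [3]. For arbitrary data, the Barvinok–Pataki argument gives rank at most $\sqrt{2|\Omega|}$ [4], [5], and this is also the scale of the guarantees for factorized solvers in [6]. That bound ignores where the observations lie. For the nuclear norm, it can be replaced by the treewidth of the pattern plus one [7]. In the other direction, an interpolating solution cannot go below the minimum completion rank [8], but this too is at most the treewidth plus one.

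In this paper, we show that strictly concave penalties respond to a different feature of the pattern: the number of its *hubs*, which are rows and columns with many well-spread observations. Popular items and very active users are hubs. Suitable data make each hub in a long sequence contribute its own singular value, even when a completion of rank three exists.

There are three main results, stated in terms of a hub index $h$.

1. On every 2-connected pattern, LSP, MCP and Schatten-$p$ with small regularization parameter can be forced to rank $\lceil h/4\rceil$ (Theorem 3.5).
2. For Schatten-$p$, this is the correct order for each such pattern, even among local minimizers (Theorem 4.4).
3. On patterns of bounded treewidth, the five regularizers of [1] fall into two groups. Capped-$\ell_1$, SCAD and TNN never need more than bounded rank. LSP and MCP with small regularization parameter can need rank of order $\sqrt{|\Omega|}$ (Section 5).

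Table 1 places these next to the earlier bounds. They are worst-case results about minimizers, and make no claim about typical data.

**Table 1.** Rank bounds for arbitrary data.

| source | regularizer | pattern | rank |
|---|---|---|---|
| [4], [5] | nuclear norm | any | $\le\sqrt{2\lvert\Omega\rvert}$, some minimizer |
| [7] | nuclear norm | treewidth $\tau$ | $\le\tau+1$, some minimizer |
| Theorem 3.5 | LSP, MCP (small $\lambda$), Schatten-$p$ | any 2-connected | $\ge h/4$, all global minimizers, suitable data |
| Theorem 4.4 | Schatten-$p$ | any | $\le 2h+\frac{7(h+2)}{1-p}$, all local minimizers |

**Notation:** The singular values of $X$ are $\sigma_1\ge\sigma_2\ge\cdots$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|x|$ is the Euclidean norm of a vector. A pattern $H\subseteq[m]\times[n]$ is identified with a bipartite graph on the rows and columns. We write $\mathbb R^H$ for the matrices supported on $H$, and $\mathcal P_H$ for the projection onto them. A graph with at least three vertices is 2-connected if it is connected and remains so after deleting any vertex.

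## 2 Background

### 2.1 Nonconvex Low-Rank Regularizers

Given data $O\in\mathbb R^\Omega$ and $\lambda>0$, we study

$$
\min_{X\in\mathbb R^{m\times n}}F(X)\equiv\tfrac12\|\mathcal P_\Omega(X-O)\|_F^2+\lambda r(X),\qquad r(X)=\sum_a\varphi(\sigma_a(X)). \tag{1}
$$

We use two assumptions.

- **A1.** $\varphi$ is continuous, concave and non-decreasing on $[0,\infty)$, and $\varphi(0)=0$.
- **A2.** On some interval $(0,\bar\sigma)$, $\varphi$ is twice continuously differentiable and $\varphi''<0$.

Together they imply $\varphi'>0$ on $(0,\bar\sigma)$. The slope $\varphi'(0+)$ may be infinite.

**Table 2.** Regularizers. The shape parameters are fixed independently of $\lambda$.

| | $\varphi(\sigma)$ | A2 |
|---|---|---|
| LSP | $\log(1+\sigma/\theta)$ | yes |
| MCP | $\sigma-\sigma^2/(2\theta)$ up to $\theta$, then constant | yes |
| Schatten-$p$ | $\sigma^p$, with $0<p<1$ | yes |
| capped-$\ell_1$ | $\min(\sigma,\theta)$ | no |
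| SCAD | $\mu\sigma$ up to $\mu$, quadratic up to $\theta\mu$, then $(\theta+1)\mu^2/2$ | no |

TNN is $r(X)=\sum_{a>\theta}\sigma_a(X)$. It does not have the form in (1) and appears only in Section 5.

**Proposition 2.1** (Rotfel'd's inequality [9]). *Under A1, $r(A+B)\le r(A)+r(B)$.*

As observed in [10], this gives a bound in factorized form. If each vertex $x$ has a vector $w_x\in\mathbb R^R$, and $Z_{ij}=w_i^\top w_j$ for all rows $i$ and columns $j$, then

$$
r(Z)\le\sum_{a=1}^R\varphi\Big(\tfrac12\sum_xw_{xa}^2\Big). \tag{2}
$$

Equality holds for the *balanced factors* $w_i=(\sqrt{\sigma_a}\,u_a(i))_a$ and $w_j=(\sqrt{\sigma_a}\,v_a(j))_a$, where $\sum_a\sigma_au_av_a^\top$ is a compact SVD of $Z$. We also need the standard first-order condition. All proofs are in Appendix A.

**Lemma 2.2.** *Assume A1. Let $X=\sum_a\sigma_au_av_a^\top$ be a compact SVD of a local minimizer of (1), and suppose that each $g_a=\varphi'(\sigma_a)$ exists. Then the residual $G=\mathcal P_\Omega(O-X)/\lambda$ satisfies $Gv_a=g_au_a$ and $G^\top u_a=g_av_a$.*

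### 2.2 Existing Rank Bounds

Let $X=U\Sigma V^\top$ have rank $R$. If $R(R+1)/2>|\Omega|$, some nonzero symmetric $A$ has $\mathcal P_\Omega(UAV^\top)=0$. For LSP and Schatten-$p$, $r$ is locally strictly concave along this direction. Hence all their local minimizers have $R\le\sqrt{2|\Omega|}$. This is the argument of [4], [5].

The next result uses the shape of the pattern.

**Proposition 2.3** ([7]). *On a graph of treewidth $\tau$, any vectors assigned to the vertices can be replaced by vectors in $\mathbb R^{\tau+1}$ with the same norms and the same inner products along all edges.*

Apply this to balanced factors. If $\Omega$ has treewidth $\tau$, then every matrix $T$ has a replacement $T'$ with

$$
\mathcal P_\Omega T'=\mathcal P_\Omega T,\qquad \operatorname{rank}T'\le\tau+1,\qquad\|T'\|_*\le\|T\|_*. \tag{3}
$$

## 3 Proposed Construction

This section assumes A1 and A2. Section 3.1 defines the hub index, and Section 3.2 describes the minimizers maintained by the construction. Section 3.3 uses a hub to add one singular value. Section 3.4 spreads the singular vectors over the graph so that the next hub can be used. Section 3.5 combines these steps.

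### 3.1 The Hub Index

**Definition 1.** The *fan-out* $\nu(x)$ of a vertex $x$ is the largest number of paths of length two that start at $x$ and are otherwise vertex-disjoint. The *hub index* $h(\Omega)$ is the largest $h$ such that at least $h$ vertices have fan-out at least $h$.

If all degrees are at least two and there are no 4-cycles, fan-out equals degree, and $h(\Omega)$ is the usual h-index of a graph [11]. In general, fan-out discounts neighbors that lead back to the same few vertices.

### 3.2 Stable Pairs

It is easier to choose the solution and its residual first, and the data afterwards. For a matrix $X$ and $G\in\mathbb R^H$, define

$$
\Delta_\lambda(Z)=r(Z)-r(X)-\langle G,Z-X\rangle+\tfrac1{2\lambda}\|\mathcal P_H(Z-X)\|_F^2 .
$$

On the pattern $H$ with data $O=\mathcal P_HX+\lambda G$, this equals $(F(Z)-F(X))/\lambda$.

**Definition 2.** The pair $(X,G)$ is *stable on $H$* if $G\in\mathbb R^H$ and:

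- (S1) for some $\lambda>0$, $\Delta_\lambda(Z)>0$ for all $Z\ne X$;
- (S2) $r(X)<\varphi(\bar\sigma)$ and $\|G\|_2<\varphi'(0+)$;
- (S3) for each nonzero $\sigma_a(X)$, the number $\varphi'(\sigma_a(X))$ is a simple singular value of $G$.

The rank of the pair is the rank of $X$.

Condition (S1) persists when $\lambda$ decreases or $H$ grows. The pair $(0,0)$ is stable on every pattern. Stable pairs can also be perturbed, as follows.

**Proposition 3.1.** *Let $(X,G)$ be stable on $H\neq\emptyset$, with rank $k$.*

1. *For every sufficiently small $\lambda$, there is a nonempty open set of data on $H$ for which (1) has global minimizers, all of rank $k$.*
2. *For every Lebesgue null set $\mathcal N\subset\mathbb R^H$, there is a stable pair $(X',G')$ on $H$ of rank $k$ with $G'\notin\mathcal N$.*

### 3.3 Adding a Singular Value

Suppose that $k$ columns span the current solution. We add a row that is observed to be zero on these columns and slightly positive on a new column. An interpolating matrix of rank $k$ would then have to move far from the old solution. A small extra singular value is cheaper.

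**Proposition 3.2.** *Let $(X,G)$ be stable on $H$, with rank $k$. Suppose that row $i$ and column $c$ contain no position of $H$, and that $Y$ indexes $k$ linearly independent columns of $X$. For all sufficiently small $\eta>0$, the pair*

$$
X^+=X+\eta\,e_ie_c^\top,\qquad G^+=G+\varphi'(\eta)\,e_ie_c^\top
$$

*has rank $k+1$ and is stable on $H^+=H\cup\big(\{i\}\times(Y\cup\{c\})\big)$.*

### 3.4 Spreading the Singular Vectors

The new singular vectors are supported on one row and one column. To repeat the step, the neighbors of the next hub must span all the current directions. By Lemma 2.2, this is a question about the singular vectors of $G$.

**Proposition 3.3.** *Let $H$ be connected, ignoring unused rows and columns. Let $Y$ be a set of $k\ge1$ columns covered by a matching in $H$. For almost every $G\in\mathbb R^H$, any $k$ orthonormal right singular vectors of $G$ with positive singular values remain linearly independent when restricted to $Y$.*

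No disjoint paths to $Y$ are required: arbitrarily many directions can pass through one cut vertex. This is why small treewidth does not limit the construction. A related result for $k=1$ is the generic nonvanishing of the Fiedler vector of a weighted Laplacian [12].

### 3.5 The Complete Procedure

**Definition 3.** A *staircase of height $K$* in $\Omega$ consists of vertex sets $A_k$ and positions $(i_k,c_k)\in\Omega$, for $k=1,\dots,K$, such that:

- $i_k,c_k\notin A_k$, and $A_k\cup\{i_k,c_k\}\subseteq A_{k+1}$ for $k<K$;
- for $k\ge2$, the induced graph $\Omega[A_k]$ is connected and contains a matching that covers $k-1$ neighbors of $i_k$.

**Proposition 3.4.** *If $\Omega$ is 2-connected, then $\Omega$ or its transpose has a staircase of height $\lceil h(\Omega)/4\rceil$.*

The construction starts from $(0,0)$. At step $k$, it makes the residual generic on $\Omega[A_k]$ and then adds a singular value at $(i_k,c_k)$.

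**Theorem 3.5.** *Assume A1 and A2, and let $\Omega$ be 2-connected. For every sufficiently small $\lambda>0$, there is a nonempty open set of data $O\in\mathbb R^\Omega$ for which (1) has global minimizers, and all of them have rank $\lceil h(\Omega)/4\rceil$. For Schatten-$p$, this holds for every $\lambda>0$.*

*The same conclusions hold with rank $K$ on any pattern that has a staircase of height $K$.*

How small $\lambda$ must be depends on $\Omega$ and $\varphi$. In particular, the theorem does not address the LSP tuning $\theta=\sqrt\lambda$ used in the experiments of [1].

## 4 A Matching Upper Bound

We now show that Theorem 3.5 has the right order for $\varphi(\sigma)=\sigma^p$. Let $\Omega$ be arbitrary. Let $X$ be a local minimizer of rank $R$, with balanced factors $w_x$, residual $G$ and slopes $g_a=p\sigma_a^{p-1}$. Thus $0<g_1\le\dots\le g_R$.

The first lemma explains why fan-out, rather than degree, is the relevant quantity.

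**Lemma 4.1.** *The vectors $w_y$ at the neighbors $y$ of a vertex $x$ span a space of dimension at most $\nu(x)+1$.*

Fix an integer $d\ge1$. Call a vertex *heavy* if $\nu(x)\ge d$, and *light* otherwise. Let $s$ be the number of heavy vertices. Let $G_0$ be $G$ with all heavy rows and columns set to zero.

The next two lemmas average second-order conditions over directions projected separately at each vertex. This device comes from the analysis of low-rank semidefinite programs in [13].

**Lemma 4.2.** *If $2d<k\le R$, then $g_k\ge(1-2d/k)\|G_0\|_2$.*

**Lemma 4.3.** *If $I\subseteq[R]$ and $\sigma_a^p\le2\sigma_b^p$ for all $a,b\in I$, then $|I|\le s+4(d+1)/(1-p)$.*

Lemma 4.2 makes the spectrum nearly flat, apart from an initial segment and the last $s$ values. Lemma 4.3 bounds the length of the flat part.

**Theorem 4.4.** *For Schatten-$p$, any pattern, any data and any $\lambda>0$, every local minimizer of (1) has rank at most $2s+7(d+1)/(1-p)$. In particular, with $h=h(\Omega)$, its rank is at most*

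$$
2h+\frac{7(h+2)}{1-p}.
$$

**Corollary 4.5.** *Fix $p\in(0,1)$, $\lambda>0$ and a 2-connected pattern $\Omega$. The largest rank of a global Schatten-$p$ minimizer, over all data, lies between $h(\Omega)/4$ and $23\,h(\Omega)/(1-p)$. The same holds for local minimizers.*

## 5 Applications

### 5.1 Two Ratings per User

Take $n\ge3$ items, and for each pair of items one user who rates exactly that pair. All data have a completion of rank at most two: choose pairwise independent item vectors in $\mathbb R^2$ and solve for each user. The pattern is 2-connected, with hub index $n-1$. Hence the penalties in Theorem 3.5 can return rank at least $(n-1)/4$.

### 5.2 Comparison with the Nuclear Norm

For even $t\ge4$, arrange $t$ vertices in a cycle, alternating between rows and columns. Join each consecutive pair by $t/2$ internally disjoint paths of length three. The resulting pattern $\Omega_t$ is 2-connected and has $3t^2/2$ entries. It has treewidth two, since it arises from a cycle by duplicating and subdividing edges. Its hub index is $t$. Theorem 3.5 and (3) give the following separation.

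**Corollary 5.1.** *On $\Omega_t$, nuclear norm regularization has a minimizer of rank at most three for all data and all regularization parameters. Under A1 and A2, for every sufficiently small $\lambda$, there is a nonempty open set of data on which all global minimizers of (1) have rank at least $\sqrt{|\Omega_t|/24}$.*

By Section 2.2, this is the largest possible order for LSP and Schatten-$p$ on any pattern of that size. The other three regularizers of [1] behave like the nuclear norm.

**Proposition 5.2.** *Let $\Omega$ have treewidth $\tau$. For every $X$, there is $X'$ with $F(X')\le F(X)$ whose rank is at most $2(\tau+1)$ for capped-$\ell_1$, $(\theta+3)(\tau+1)/2$ for SCAD, and $\theta+\tau+1$ for TNN.*

### 5.3 Size of the Extra Singular Values

Each step of the construction adds a singular value at a much smaller scale. For Schatten-$p$ on $\Omega_t$, an exponential range of scales is necessary.

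**Proposition 5.3.** *If $\Omega$ has treewidth $\tau$, every global Schatten-$p$ minimizer satisfies*

$$
\sum_{a>k}\sigma_a^p\le\Big(\frac\tau{\tau+1}\Big)^k\sum_a\sigma_a^p\qquad\text{for all }k\ge1.
$$

Thus the separation concerns the exact rank, and these solutions can still be approximated well by truncation.

## 6 Conclusion

For Schatten-$p$, the worst-case rank on a 2-connected pattern is given by its hub index, up to a factor depending only on $p$. With small regularization parameter, the lower bound also holds for LSP and MCP. It shows that a strictly concave penalty can require far higher rank than the nuclear norm on the same data. We have not determined the worst-case rank on patterns with cut vertices, or matching upper bounds for LSP and MCP on individual patterns.

## Appendix A: Proofs

### A.1 Lemma 2.2

For any vector $z$, Proposition 2.1 gives

$$
r(X+tzv_a^\top)\le\sum_{b\ne a}\varphi(\sigma_b)+\varphi(|\sigma_au_a+tz|),
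$$

with equality at $t=0$. The resulting upper bound on $F$ therefore has a local minimum at $t=0$. Differentiating gives $z^\top Gv_a=g_az^\top u_a$. The other identity follows by transposition. ∎

### A.2 Proposition 3.1

Call $\lambda$ *admissible* if it satisfies (S1) and $r(X)+\frac\lambda2\|G\|_F^2<\varphi(\bar\sigma)$. All sufficiently small $\lambda$ are admissible. Fix one, and put $O=\mathcal P_HX+\lambda G$. Then $X$ is the unique minimizer, and $F(X)<\lambda\varphi(\bar\sigma)$.

For any data, $F(Z)\ge\lambda\varphi(\bar\sigma)$ when $\|Z\|_2\ge\bar\sigma$. So for $O'$ near $O$, minimizers exist and have spectral norm below $\bar\sigma$. By compactness and uniqueness, all minimizers $X'$ tend to $X$ as $O'\to O$. Their residuals $G'$ tend to $G$.

By Lemma 2.2, each nonzero singular value $\sigma'$ of $X'$ has $\varphi'(\sigma')\le\|G'\|_2$. By (S2), this bounds $\sigma'$ away from zero. Hence $X'$ has rank exactly $k$ when $O'$ is near $O$. This proves part 1.

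By (S3), each $g_a$ continues to a smooth simple singular value $g_a(G')$ near $G$. The product $E_a(G')$ of its left and right singular vectors is also smooth. The inverse $\psi$ of $\varphi'$ on $(0,\bar\sigma)$ is $C^1$ by A2. Lemma 2.2 now shows that every minimizer satisfies

$$
X'=\Xi(G'):=\sum_{a=1}^k\psi(g_a(G'))E_a(G'),\qquad O'=\mathcal P_H\Xi(G')+\lambda G'.
$$

The second formula defines a $C^1$ map from a neighborhood of $G$ in $\mathbb R^H$ to $\mathbb R^H$. It sends null sets to null sets. Choose $O'$ close to $O$ and outside the image of $\mathcal N$, and let $X'$ be a minimizer. Then $G'\notin\mathcal N$, and (S2) and (S3) hold by continuity.

The gap function of $(X',G')$ satisfies $\Delta'_\lambda\ge0$. If $\Delta'_{\lambda/2}(Z)=0$, then $\Delta'_\lambda(Z)=0$ and $\mathcal P_HZ=\mathcal P_HX'$. So $Z$ is a minimizer with residual $G'$, which gives $Z=\Xi(G')=X'$. This proves (S1). ∎

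### A.3 Proposition 3.2

Fix an admissible $\lambda_0$ for $(X,G)$, and numbers $\|G\|_2<\gamma_0<\gamma<\varphi'(0+)$. By Lemma 2.2, row $i$ and column $c$ of $X$ vanish.

**Step 1: A local inequality.** Let $Z$ lie in a small open ball $\mathcal V$ around $X$. We shrink $\mathcal V$ finitely many times. The constants $C$ and $\kappa$ below do not depend on $Z$.

Write $Z=L+T$, where $L$ is the rank-$k$ truncated SVD. Then $r(Z)=r(L)+r(T)$, and $(L,T)\to(X,0)$ as $Z\to X$. Let $L^0$ be $L$ with row $i$ and column $c$ set to zero. Put

$$
q=\|L-L^0\|_F,\qquad t=\|T\|_*,\qquad\zeta=|Z_{i,Y}|.
$$

The columns $Y$ of $L$ form a uniformly well-conditioned basis of its column space. So there is a vector $\xi$ supported on $Y$ with $L(e_c-\xi)=0$ and $|\xi|\le Cq$. Define

$$
z=e_i^\top T(e_c-\xi)=e_i^\top Z(e_c-\xi),\qquad\text{so that}\quad|z-Z_{ic}|\le Cq\zeta. \tag{4}
$$

We claim that, for some $\kappa>0$,

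$$
\Delta_{\lambda_0/2}(Z)\ge\Delta_{\lambda_0}(L^0)+\tfrac\kappa2q^2+\varphi(|z|)\qquad(Z\in\mathcal V). \tag{5}
$$

First, $\sigma_a(L^0)\le\sigma_a(L)\le\sigma_*$ for a fixed $\sigma_*\in(0,\bar\sigma)$. With $\kappa=\varphi'(\sigma_*)/(2\sigma_*)$, we have $\varphi(x)-\varphi(y)\ge\kappa(x^2-y^2)$ for $0\le y\le x\le\sigma_*$. Summing gives $r(L)-r(L^0)\ge\kappa q^2$.

Next, $r(T)\ge\varphi(t)$ by concavity, and $\mathcal P_HL^0=\mathcal P_H(Z-T)$. Using $\|A-B\|_F^2\le2\|A\|_F^2+2\|B\|_F^2$, we obtain

$$
\Delta_{\lambda_0/2}(Z)\ge\Delta_{\lambda_0}(L^0)+\kappa q^2+\varphi(t)-\langle\tilde G,T\rangle,\qquad\tilde G=G+\mathcal P_HT/\lambda_0. \tag{6}
$$

For small $\mathcal V$, $\|\tilde G\|_2\le\gamma_0$. Row $i$ and column $c$ of $\tilde G$ vanish.

Let $M=\tilde G\pm\gamma e_i(e_c-\xi)^\top$ and $b=1-\gamma_0^2/\gamma^2$. For a unit vector $x$, let $x'$ be $x$ with coordinate $c$ removed. By Cauchy–Schwarz,

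$$
\begin{aligned}
|Mx|^2&\le\gamma_0^2|x'|^2+\gamma^2(|x_c|+|\xi||x'|)^2\\
&\le\gamma^2(1-b)|x'|^2+\gamma^2(1+|\xi|^2/b)(x_c^2+b|x'|^2)\le\gamma^2(1+|\xi|^2/b).
\end{aligned}
$$

Put $t'=(1+|\xi|^2/b)\,t$. Duality of the spectral and nuclear norms gives $\langle\tilde G,T\rangle+\gamma|z|\le\gamma t'$, and also $|z|\le t'$.

For small $\mathcal V$, $\varphi'>\gamma$ on $(0,t')$. Hence $\varphi(t')-\gamma(t'-|z|)\ge\varphi(|z|)$. Concavity also gives $\varphi(t)\ge\varphi(t')/(1+|\xi|^2/b)\ge(1-Cq^2)\varphi(t')$. Therefore

$$
\varphi(t)-\langle\tilde G,T\rangle\ge\varphi(|z|)-Cq^2\varphi(t').
$$

Shrink $\mathcal V$ until $C\varphi(t')\le\kappa/2$. Then (6) implies (5).

**Step 2: Choice of $\eta$.** Admissibility and compactness give $\Delta_{\lambda_0}\ge\delta$ outside $\mathcal V$, for some $\delta>0$. Take $\eta\in(0,\bar\sigma)$ so small that

$$
\varphi(\eta)<\delta,\qquad r(X)+\varphi(\eta)<\varphi(\bar\sigma),\qquad g:=\varphi'(\eta)>\|G\|_2 .
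$$

The nonzero singular values of $G^+$ are those of $G$ together with $g<\varphi'(0+)$. So (S2) and (S3) hold.

**Step 3: Global optimality.** Put $\chi=Z_{ic}-\eta$. The gap function of the new pair is

$$
\Delta^+_\lambda(Z)=\Delta_\lambda(Z)-\varphi(\eta)-g\chi+\frac{\zeta^2+\chi^2}{2\lambda}.
$$

Let $\lambda\le\lambda_0/2$. Outside $\mathcal V$, this is at least $\delta-\varphi(\eta)-\lambda g^2/2$, which is positive for small $\lambda$.

Since $\varphi$ is nonnegative and $C^2$ near $\eta$, there is $C_\eta$ such that

$$
\varphi(|z|)\ge\varphi(\eta)+g(z-\eta)-C_\eta(z-\eta)^2\qquad\text{for all real }z.
$$

Inside $\mathcal V$, $q$ is bounded, so (4) gives $\varphi(|z|)-\varphi(\eta)-g\chi\ge-C'_\eta(q\zeta+\zeta^2+\chi^2)$. Combining this with (5), for small $\lambda$ we get

$$
\Delta^+_\lambda(Z)\ge\Delta_{\lambda_0}(L^0)+\tfrac\kappa4q^2\ge0\qquad(Z\in\mathcal V).
$$

Finally, suppose $\Delta^+_{\lambda/2}(Z)=0$. Then $Z$ agrees with $X^+$ on $H^+$, and $\Delta_\lambda^+(Z)=0$. So $Z\in\mathcal V$, $q=0$ and $L=L^0=X$. It follows that $T_{ic}=\eta$ and $r(T)=\varphi(\eta)$. Since $r(T)\ge\varphi(\|T\|_F)$ and $\varphi$ is strictly increasing near $\eta$, we must have $T=\eta e_ie_c^\top$. This proves (S1). ∎

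### A.4 Proposition 3.3

Delete the unused rows and columns. Using augmenting paths, enlarge the given matching to a maximum matching that still covers $Y$. Label its edges $1,\dots,\ell$. Every real or complex matrix supported on $H$ has rank at most $\ell$.

**Step 1: Reduction to one polynomial.** For real $G$, write $G^\top G=\sum_{a=1}^\ell\gamma_av_av_a^\top$ with orthonormal $v_a$. For each $k$-subset $A\subseteq[\ell]$, put

$$
\pi_A=\prod_{a\in A}\gamma_a,\qquad\omega_A=\det\Big[\sum_{a\in A}v_av_a^\top\Big]_{Y,Y}.
$$

Thus $\omega_A$ is the square of the minor in question. By Cauchy–Binet, for $j\ge1$,

$$
m_j:=\det[(G^\top G)^j]_{Y,Y}=\sum_A\omega_A\pi_A^j.
$$

With $N=\binom\ell k$, the Vandermonde factorization of a Hankel matrix gives

$$
Q(G):=\det(m_{i+j-1})_{i,j=1}^N=\prod_A\omega_A\pi_A\prod_{\{A,B\},\,A\ne B}(\pi_A-\pi_B)^2. \tag{7}
$$

The left side is a polynomial in $G$. Identity (7) holds for every choice of the $v_a$. So it suffices to show that $Q$ is not the zero polynomial.

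**Step 2: Analytic continuation.** Let $\mathcal U$ be the set of complex $G$ supported on $H$ for which $G^\top G$ has $\ell$ distinct nonzero eigenvalues. These eigenvalues are simple, and $\mathcal U$ is open. Their spectral projectors are locally holomorphic and continue along paths in $\mathcal U$ [14, Ch. II]. The same is true of the functions $\omega_A$.

For complex weights $s_1,\dots,s_\ell$ with distinct nonzero squares, let $G(s)$ have $s_a$ on matching edge $a$ and zeros elsewhere. These matrices form a path-connected subset of $\mathcal U$. Along this subset, each projector stays attached to its matching edge. Take as base point $G(s^0)$, where the weights $s^0_a$ are distinct primes.

Continuation around a loop permutes the labels. We show that every permutation occurs, using avoided crossings of eigenvalues.

Call two matching edges *linked* if they are joined by an edge, or by a path of length two through an unmatched vertex. No two unmatched vertices are adjacent, and $H$ is connected. So the graph of links is connected, and it suffices to realize the transposition of each linked pair $a,b$.

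Move among the matrices $G(s)$ until $s_a=1$, $s_b=2$, and the other weights are distinct reals larger than 3. Then perform three real deformations:

1. Raise the entries on the link from $t=0$ to $t=1$.
2. Exchange $s_a$ and $s_b$ linearly.
3. Lower $t$ back to zero.

Up to transposition, the only block that changes is

$$
\begin{pmatrix}s_a&t\\0&s_b\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}s_a&0&t\\0&s_b&t\end{pmatrix}.
$$

This block has rank two and norm below 3. For $t>0$, its $2\times2$ Gram matrix has a nonzero off-diagonal entry, so its singular values are distinct. The path therefore stays in $\mathcal U$. The smaller singular value starts on edge $a$ and ends on edge $b$. Returning to the base point among the matrices $G(s)$ completes a loop that transposes $a$ and $b$.

**Step 3: Conclusion.** If one $\omega_A$ vanished identically near the base point, then by Step 2 all of them would. But $\omega_A=1$ at the base point when $A$ is the set of matching edges covering $Y$. Hence $\prod_A\omega_A$ is a nonzero holomorphic germ, and it is nonzero at real points arbitrarily close to $G(s^0)$. At such points the $\pi_A$ are positive and distinct, by unique factorization at the base point. So $Q\not\equiv0$. ∎

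### A.5 Proposition 3.4

Let $K=\lceil h(\Omega)/4\rceil$, so that $h(\Omega)\ge4K-3$. If $K=1$, take any position and $A_1=\emptyset$. Now let $K\ge2$.

Every 2-connected graph has an *st-ordering* [15]. In this order, each vertex except the first has an earlier neighbor, and each vertex except the last has a later neighbor. Thus all initial and final segments induce connected graphs.

After transposing if necessary, there is a set $B$ of $2K-1$ rows with fan-out at least $4K-3$. For each $i\in B$, take $4K-3$ paths as in Definition 1. At most $2K-2$ of them end in $B$. Keep $2K-1$ paths that end outside $B$. Let $Y_i$ be the set of their middle vertices, and let $y_i$ be its median in the ordering.

Reversing the ordering preserves these medians. So we may assume that $K$ rows $i\in B$ come after $y_i$. Number them $i_1,\dots,i_K$ in non-decreasing order of their medians. There are $K$ elements of $Y_{i_k}$ at or after $y_{i_k}$. Choose $c_k$ among them, different from $c_1,\dots,c_{k-1}$.

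Let $A_k$ consist of:

- all vertices before $y_{i_k}$;
- the vertices $i_j$ and $c_j$ for $j<k$;
- for each $j\le k$, the ends of the $K-1$ kept paths from $i_j$ whose middle vertices precede $y_{i_j}$.

By construction, $A_k\cup\{i_k,c_k\}\subseteq A_{k+1}$. The path ends are rows outside $B$, so $i_k,c_k\notin A_k$. The first group is nonempty and connected. Each listed $i_j$ and each listed path end has a neighbor in that group, and $c_j$ is adjacent to $i_j$. Hence $\Omega[A_k]$ is connected. The second edges of the $K-1$ listed paths from $i_k$ supply the matching. ∎

### A.6 Theorem 3.5

By Proposition 3.4, it suffices to treat a staircase of height $K$. We show by induction that there is a stable pair of rank $k$ on $\Omega[A_k\cup\{i_k,c_k\}]$.

For $k=1$, apply Proposition 3.2 to $(0,0)$, with $H$ and $Y$ empty.

For $k\ge2$, the previous pair is stable on $H=\Omega[A_k]$. Let $Y$ be the $k-1$ matched neighbors of $i_k$. By part 2 of Proposition 3.1, we may assume that $G$ avoids the exceptional set of Proposition 3.3. By Lemma 2.2, the right singular vectors of $X$ are right singular vectors of $G$ with positive singular values. So the columns $Y$ of $X$ are independent. Proposition 3.2 completes the induction step.

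The final pair is stable on $\Omega$, and part 1 of Proposition 3.1 gives the result. For Schatten-$p$, replacing $(X,O,\lambda)$ by $(cX,cO,c^{2-p}\lambda)$ multiplies $F$ by $c^2$. Hence every $\lambda>0$ is allowed. ∎

### A.7 Lemma 4.1

Consider the edges that meet a neighbor of $x$ but do not contain $x$. Their matching number is $\nu(x)$. By König's theorem, they have a vertex cover $Y\cup Z$ of size $\nu(x)$, where $Y$ consists of neighbors of $x$ and $Z$ lies on the same side as $x$.

With $D=\operatorname{Diag}(g_1,\dots,g_R)$, Lemma 2.2 says that $Dw_y$ is a linear combination of the vectors at the neighbors of $y$. If $y\notin Y$ is a neighbor of $x$, all its neighbors lie in $Z\cup\{x\}$. So all these $w_y$ lie in one space of dimension at most $|Z|+1$. The vertices in $Y$ add at most $|Y|$ dimensions. ∎

### A.8 Lemma 4.2

Assume $G_0\ne0$, and let $\alpha,\beta$ be its leading unit singular vectors. They vanish at heavy vertices. For each light vertex $x$, choose a rank-$d$ orthogonal projector $P_x$ on $\mathbb R^k$ whose range contains the first $k$ coordinates of every neighboring $w_y$. Lemma 4.1 makes this possible.

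For $z\in\mathbb R^k$, put $\delta_i=\alpha_i(I-P_i)z$ at light rows and $\delta_j=\beta_j(I-P_j)z$ at light columns. Put $\delta_x=0$ at heavy vertices. Pad these vectors with zeros to length $R$.

Replacing $w_x$ by $w_x+t\delta_x$ changes each observed entry by exactly $t^2\delta_i^\top\delta_j$. Bound $r$ by (2) and the tangent lines of $\varphi$, average over $\pm t$, and let $t\to0$. Local minimality gives

$$
\sum_{ij}G_{ij}\delta_i^\top\delta_j\le\frac12\sum_{a\le k}g_a\sum_x\delta_{xa}^2\le\frac{g_k}2\sum_x|\delta_x|^2.
$$

Summing over an orthonormal basis of vectors $z$ yields

$$
\sum_{i,j\text{ light}}(G_0)_{ij}\alpha_i\beta_j\operatorname{tr}\big((I-P_i)(I-P_j)\big)\le g_k(k-d).
$$

Let $Q_x=P_x-\frac dkI$. The trace equals $(k-d)^2/k+\langle Q_i,Q_j\rangle$, and $\|Q_x\|_F^2=d(k-d)/k$. Applying the operator norm bound to each matrix coordinate, followed by Cauchy–Schwarz, gives

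$$
\Big|\sum_{i,j\text{ light}}(G_0)_{ij}\langle\alpha_iQ_i,\beta_jQ_j\rangle\Big|\le\|G_0\|_2\,\frac{d(k-d)}k.
$$

Therefore $\|G_0\|_2(k-d)(k-2d)/k\le g_k(k-d)$. ∎

### A.9 Lemma 4.3

Write $\sum_{a\in I}\sigma_au_av_a^\top=BV^\top$, where $V$ has columns $v_a$ and $B^\top B=\Sigma^2=\operatorname{Diag}(\sigma_a^2)_{a\in I}$. Let $b_i$ be row $i$ of $B$, viewed as a column vector. Let $L_i$ be the span of the rows of $V$ at the neighbors of $i$. By Lemma 4.1, $\dim L_i\le d$ for light $i$.

Replacing $b_i$ by $b_i+t\delta_i$, with $\delta_i\perp L_i$, preserves all observed entries. By Proposition 2.1, $\operatorname{tr}(B^\top B)^{p/2}$ must have a local minimum at $t=0$ along this line.

Put $W=\Sigma^{p-2}$. The Daleckii–Krein formula [16, Ch. V] gives, for symmetric $M$,

$$
\operatorname{tr}(\Sigma^2+M)^{p/2}=\operatorname{tr}\Sigma^p+\frac p2\operatorname{tr}(WM)+\frac p4\sum_{ab}\frac{W_{aa}-W_{bb}}{\sigma_a^2-\sigma_b^2}M_{ab}^2+O(\|M\|_F^3).
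$$

Quotients are interpreted as limits when $\sigma_a=\sigma_b$. Set $y_i=W^{1/2}b_i$, $z_i=W^{1/2}\delta_i$ and $E=\sum_i(y_iz_i^\top+z_iy_i^\top)$. Nonnegativity of the coefficient of $t^2$ becomes

$$
N:=\sum_i|z_i|^2\ge\frac12\sum_{ab}\kappa_{ab}E_{ab}^2,\qquad\kappa_{ab}=\frac{\sigma_a^{2-p}-\sigma_b^{2-p}}{\sigma_a^2-\sigma_b^2}>0. \tag{8}
$$

Let $P_i$ project orthogonally onto $W^{-1/2}L_i$. For any symmetric $A$, we may choose $z_i=Ay_i-P_iAy_i$. Then $\langle A,E\rangle=2N$. Cauchy–Schwarz and (8) give $N\le\frac12\sum_{ab}A_{ab}^2/\kappa_{ab}$. Since $\sum_iy_iy_i^\top=\Sigma^p$, it follows that

$$
\sum_i|P_iAy_i|^2\ge\frac12\sum_{ab}\big(\sigma_a^p+\sigma_b^p-\kappa_{ab}^{-1}\big)A_{ab}^2. \tag{9}
$$

For $\rho=\sigma_b/\sigma_a\le1$, the bracket equals

$$
\sigma_b^p\,\frac{1-\rho^{2-2p}}{1-\rho^{2-p}}\ge\frac{2-2p}{2-p}\,\sigma_b^p\ge(1-p)\sigma_b^p.
$$

Here we used $1-u^e\ge e(1-u)$ for $u,e\in[0,1]$.

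Let $\Pi$ project onto the orthogonal complement of the vectors $y_i$ at heavy rows. Its rank $\ell$ is at least $|I|-s$. Take $A$ to be a centered symmetric Gaussian matrix on this subspace, with independent entries of variance 1 above the diagonal and variance 2 on it. Then

$$
\mathbb E\|A\|_F^2=\ell(\ell+1),\qquad\mathbb E[Ayy^\top A]=|\Pi y|^2\Pi+\Pi yy^\top\Pi.
$$

Heavy rows contribute zero to (9). A light row contributes at most $(d+1)|\Pi y_i|^2$ in expectation. Hence

$$
(d+1)\,\ell\max_{a\in I}\sigma_a^p\ge\frac{1-p}2\,\ell(\ell+1)\min_{a\in I}\sigma_a^p.
$$

This gives $\ell\le4(d+1)/(1-p)$. ∎

### A.10 Theorem 4.4 and Corollary 4.5

Put $\varepsilon=1-p$ and $I=\{a:3d/\varepsilon\le a\le R-s\}$. The matrix $G-G_0$ has rank at most $s$, so $\sigma_{s+1}(G)\le\|G_0\|_2$. By Lemma 2.2, $g_b\le\|G_0\|_2$ for all $b\le R-s$.

For $a,b\in I$, Lemma 4.2 now gives $g_a\ge(1-2\varepsilon/3)g_b$. Therefore

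$$
(\sigma_a/\sigma_b)^p\le(1-2\varepsilon/3)^{-p/\varepsilon}\le\exp\Big(\frac{2p/3}{1-2\varepsilon/3}\Big)\le e^{2/3}<2.
$$

By Lemma 4.3,

$$
R\le3d/\varepsilon+|I|+s\le2s+7(d+1)/\varepsilon.
$$

Taking $d=h+1$ gives $s\le h$, which proves the theorem. A 2-connected pattern has $h\ge1$, so the bound is at most $23h/(1-p)$. Together with Theorem 3.5, this proves the corollary. ∎

### A.11 Proposition 5.2

For capped-$\ell_1$ and SCAD, $\varphi$ is linear on an interval $[0,b]$, and $\sup\varphi=M\varphi(b)$. The values of $M$ are $1$ and $(\theta+1)/2$, respectively.

Suppose first that more than $M(\tau+1)$ singular values of $X$ exceed $b$. Applying (3) to $X$ gives $X'$ with $r(X')\le(\tau+1)M\varphi(b)\le r(X)$.

Otherwise, split the SVD as $X=L+T$, where $L$ contains the singular values above $b$. Put $X'=L+T'$, with $T'$ from (3). Its rank is at most $(M+1)(\tau+1)$. By Proposition 2.1,

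$$
r(X')\le r(L)+\varphi'(0+)\|T'\|_*\le r(L)+r(T)=r(X).
$$

For TNN, let $L$ contain the leading $\theta$ singular values. Weyl's inequality gives $\sigma_{\theta+a}(L+T')\le\sigma_a(T')$. Hence $r(L+T')\le\|T\|_*=r(X)$.

In every case the observed entries are unchanged. ∎

### A.12 Proposition 5.3

For $k\ge0$, let $T$ be the part of the SVD of $X$ after the first $k$ terms, and let $S_k=r(T)$. Replace $T$ by $T'$ from (3). Optimality, Proposition 2.1 and Hölder's inequality give

$$
S_k\le r(T')\le(\tau+1)^{1-p}\|T\|_*^p\le(\tau+1)^{1-p}\big(\sigma_{k+1}^{1-p}S_k\big)^p.
$$

Thus $S_k\le(\tau+1)\sigma_{k+1}^p$. It follows that $S_{k+1}=S_k-\sigma_{k+1}^p\le\frac\tau{\tau+1}S_k$. ∎

## References

[1] Q. Yao, J. T. Kwok, T. Wang and T.-Y. Liu, "Large-scale low-rank matrix learning with nonconvex regularizers," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2019. arXiv:1708.00146.

[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, 2009.

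[3] H. Gui, J. Han and Q. Gu, "Towards faster rates and oracle property for low-rank matrix estimation," *ICML*, 2016.

[4] A. Barvinok, "Problems of distance geometry and convex properties of quadratic maps," *Discrete Comput. Geom.*, 1995.

[5] G. Pataki, "On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues," *Math. Oper. Res.*, 1998.

[6] S. Bhojanapalli, N. Boumal, P. Jain and P. Netrapalli, "Smoothed analysis for low-rank solutions to semidefinite programs in quadratic penalty form," *COLT*, 2018.

[7] M. Laurent and A. Varvitsiotis, "A new graph parameter related to bounded rank positive semidefinite matrix completions," *Math. Program.*, 2014.

[8] D. I. Bernstein, G. Blekherman and R. Sinn, "Typical and generic ranks in matrix completion," *Linear Algebra Appl.*, 2020.

[9] S. Yu. Rotfel'd, "The singular numbers of the sum of completely continuous operators," *Topics in Mathematical Physics*, vol. 3, 1969. See also M. Uchiyama, "Subadditivity of eigenvalue sums," *Proc. Amer. Math. Soc.*, 2006.

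[10] M. Valtonen Örnhag, C. Olsson and A. Heyden, "Bilinear parameterization for differentiable rank-regularization," arXiv:1811.11088.

[11] D. Eppstein and E. S. Spiro, "The h-index of a graph and its application to dynamic subgraph statistics," *J. Graph Algorithms Appl.*, 2012.

[12] C. Poignard, T. Pereira and J. P. Pade, "Spectra of Laplacian matrices of weighted graphs: structural genericity properties," *SIAM J. Appl. Math.*, 2018.

[13] S. Mei, T. Misiakiewicz, A. Montanari and R. I. Oliveira, "Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality," *COLT*, 2017.

[14] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[15] A. Lempel, S. Even and I. Cederbaum, "An algorithm for planarity testing of graphs," in *Theory of Graphs*, Gordon and Breach, 1967.

[16] R. Bhatia, *Matrix Analysis*, Springer, 1997.
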